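\documentclass[9pt,technote]{IEEEtran}

\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{A Short Proof of Baer's Tie Theorem for Maximal $b$-Redundancy Coding with $b \geq 0$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baer's algebraic Huffman algorithm minimizes maximal $b$-redundancy while
storing only the leading term of each exponential Huffman weight.  His tie
theorem asserts that items with equal leading terms have equal weights.  A
short proof is given for all $b \geq 0$.  For $b=0$, the case of maximal
pointwise redundancy, the theorem follows from the Kraft equality and the
uniqueness of binary expansions.  This one count replaces the three inductive
arguments of the original proof and applies to a wider class of algorithms.
For $b>0$, where a step of the original proof fails, a brief descent suffices.
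Some restriction on $b$ is necessary, since the theorem is false for $b=-1/2$.
The optimality and minimum variance properties of Baer's algorithms are
recovered for $b \geq 0$ and large exponents.  The bottom-merge version is
shown to be optimal for large exponents whenever $b>-1$.
\end{abstract}

\section{Introduction}

Consider a source of $n \geq 2$ symbols with probabilities
$p_1 \geq \cdots \geq p_n > 0$, and a binary prefix code for it with codeword
lengths $l_1,\ldots,l_n$.  Fix $b \in (-1,+\infty]$ and let
$\alpha = 1/(1+b)$.  The {\it pointwise $b$-redundancy} of symbol $i$ is
$$ r_b(i) = l_i + \alpha \log_2 p_i - \log_2 \sum_k p_k^\alpha , $$
and the {\it $d$-average $b$-redundancy} of the code, for $d>0$, is
$$ R_{b,d} = \frac{1}{d} \log_2 \sum_i p_i 2^{d r_b(i)} . $$
As $d \to +\infty$, this tends to the {\it maximal $b$-redundancy},
$\max_i r_b(i)$.

Baer~\cite{Baer} introduced this family to unify the coding problems of
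Huffman~\cite{Huff} ($d \to 0$), Campbell~\cite{Camp} ($b=+\infty$),
Nath~\cite{Nath} ($b=0$), and Drmota and Szpankowski~\cite{DrSz} ($b=0$,
$d \to +\infty$).  Maximal redundancy alone is minimized by Golumbic's
algorithm for minimax trees~\cite{Golu}; see also \cite{Park,GaGa}.  To
minimize $R_{b,d}$ for all large $d$ as well, Baer used a Huffman algebra in
the sense of Knuth~\cite{Knu}, in which each weight is represented by two
numbers.  His theorem \cite[Theorem~1]{Baer} says that the representation loses
nothing: items that tie in these two numbers tie in every term of their
expansions in $d$.  We know of no later proof.

The original proof has three inductive parts.  The first establishes an
inequality between the two numbers.  The second, an infinite descent, shows
that tied items satisfy it with equality.  The third derives the structure of
the items from this equality.  The theorem is stated with no restriction on
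$b$, but the argument is valid as written only for $b=0$.

Here we replace that argument, for $b=0$, by a single count.  The two numbers
of an item determine a binary fraction whose digits mark the merges that
discarded information, and two tied items cannot share a digit.  For $b>0$ we
give a separate proof of a few lines, which borrows one observation from
\cite{Baer}.  The theorem thus holds for all $b \geq 0$.  It cannot be proved
for all $b>-1$, as we show by example.

Section~\ref{back} describes the algorithm, and Section~\ref{ties} proves the
theorem.  The later sections are not needed for that proof.
Section~\ref{opt} deduces the coding results of \cite{Baer},
Section~\ref{neg} treats negative $b$, and Section~\ref{conc} concludes.

\section{Background: Algebraic Huffman coding}
\label{back}

An {\it item} is either a symbol or a {\it compound} formed by merging two
items, its children.  It is thus a full binary tree.  Write $j_i$ for the depth
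of symbol $i$ within the item under discussion, and let $x_i = p_i^\alpha$.
The {\it weight} of item $v$ is
\begin{equation}
W_v(d) = \sum_{i \in v} p_i \left(2^{j_i} x_i\right)^d .
\label{weight}
\end{equation}
Merging $s$ and $t$ gives weight $2^d(W_s+W_t)$, and minimizing $R_{b,d}$ is
the same as minimizing the weight of the whole code tree.  For $d>0$, a minimum
is found by repeatedly merging two items of least weight, with ties broken
arbitrarily~\cite{HKT,Park,Humb}.  This is {\it exponential Huffman coding}; we
need its optimality only in Sections~\ref{opt} and~\ref{neg}.

Baer's algorithm stores a pair $(x_v,y_v)$ in place of $W_v$.  (In \cite{Baer}
the pair is written $(w',w'')$.)  We call $x_v$ the {\it scale} of $v$.  Items
are compared by the lexicographic order of their pairs, and two distinct items
{\it tie} if their pairs are equal.

\begin{center}
{\bf Procedure for Algebraic Huffman Coding}
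\end{center}

\begin{enumerate}
\item Give symbol $i$ the pair $(x_i,y_i) = (p_i^\alpha,p_i)$.
\item Remove a least item $s$, and then a least remaining item $t$.  Insert a
compound with children $s$ and $t$ and with pair
\begin{equation}
s \circ t = \begin{cases}
(2x_t,\ y_s+y_t) & \text{if } x_s = x_t \\
(2x_t,\ y_t) & \text{if } x_s < x_t .
\end{cases}
\label{rule}
\end{equation}
In the second case, we say that $s$ is {\it dropped}.
\item Repeat step 2 until a single item remains.
\end{enumerate}

List the items of a run in order of removal, with the root last.  Every
compound has greater scale than its children.  Hence {\it the list is
nondecreasing, with siblings adjacent}, and distinct items of equal scale are
disjoint trees.  The first fact is the familiar sibling
property~\cite{Gall}; for minimax trees, see \cite{GaGa} and
\cite[Lemma~1]{Baer2}.

The pair of an item $v$ can be read from its tree.  {\it Prune} $v$ by turning
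each item dropped during the formation of $v$ into a leaf.  The leaves of the
pruned tree are then dropped items and {\it retained} symbols.  By
(\ref{rule}), the scale halves from parent to child, except that it falls
further at a dropped child.  Thus $2^{j_i}x_i = x_v$ for retained symbols and
$2^{j_i}x_i < x_v$ for all others.  Also, $y_v$ is the total probability of the
retained symbols.  So $y_v x_v^d$ is the leading term of (\ref{weight}), and
for finite $b$, since $p_i = x_i^{1+b}$,
\begin{equation}
\frac{y_v}{x_v^{1+b}} = \sum_{i \text{ retained}} 2^{-(1+b)j_i} .
\label{ratio}
\end{equation}
Call $v$ {\it exact} if nothing was dropped in forming it.  In that case
$W_v(d) = y_v x_v^d$.

\section{Ties between weight pairs}
\label{ties}

We now show that an item which has lost a term never takes part in a tie.  The
only further tool is the Kraft equality: the sum of $2^{-\mathrm{depth}}$ over
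the leaves of a full binary tree is $1$.

\begin{theorem}
\label{main}
Let $0 \leq b \leq +\infty$.  If two items $u$ and $v$ of a run tie, then both
are exact.  Hence $W_u(d)=W_v(d)$ for every $d$, so their expansions in $d$
agree in all terms.
\end{theorem}

\begin{IEEEproof}[Proof for $b=0$]
Let $(x,y)$ be the common pair.  By (\ref{ratio}) and the Kraft equality for
the pruned tree of $v$,
\begin{equation}
1 - \frac{y}{x} = \sum_{\text{dropped leaves}} 2^{-\mathrm{depth}} ,
\label{digits}
\end{equation}
and likewise for $u$.  A dropped leaf at depth $j$ has a sibling of scale
$2^{-j}x$, so it is the last item in the list with scale below $2^{-j}x$.  It
is therefore determined by $j$.  As $u$ and $v$ are disjoint, no depth occurs
twice in the two sums taken together.  But the sums are equal, so, by the
uniqueness of finite binary expansions, both are empty.
\end{IEEEproof}

\begin{IEEEproof}[Proof for $b>0$]
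No compound ties with a symbol: by (\ref{ratio}) and the Kraft equality, a
compound has $y<x^{1+b}$, while a symbol has $y=x^{1+b}$.  (If $b=+\infty$,
only symbols have scale~$1$.)  If two compounds tie, let
$q \leq r \leq s \leq t$ be their children in list order.  By (\ref{rule}),
\begin{equation}
q \circ r \;\leq\; r \circ r \;\leq\; s \circ s \;\leq\; s \circ t ,
\label{squeeze}
\end{equation}
with equality throughout only if all four children tie.  So the children of a
tied compound tie with each other.  The same then applies to each child that is
a compound, and so on down the tree.  Thus nothing is dropped.
\end{IEEEproof}

Identity (\ref{digits}) holds for every item when $b=0$, and it shows what the
pair records.  Take the example of \cite{Baer}, with probabilities
$(8,4,3,2,2)/19$ and lengths $(1,3,3,3,3)$.  The root has pair $(32,4)/19$, and
$1-4/32$ is $0.111$ in binary.  Accordingly, the pruned tree has one dropped
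leaf at each of depths $1$, $2$, and $3$.

The first proof never uses the order of the second coordinates.  For $b=0$,
then, the theorem holds whenever the two items merged have least scale, that
is, for {\it every} run of Golumbic's algorithm, with $y$ merely computed
alongside.  The descent in \cite{Baer} does use that order.  For $b>0$ the
order cannot be ignored.  With $b=1$ and probabilities proportional to
$(16,9,4,4,4,4)$, a run guided by scale alone may merge the first two symbols
into an inexact item, which ties with the compound of the other four.

The observation that four children must tie, used in the second proof, is
Baer's.  (It also holds for ordinary Huffman coding \cite[Lemma~9]{Lu}.)  He
uses it to conclude that tied items satisfy $x=y^\alpha$.  That conclusion
fails for every $b>0$: four equiprobable symbols give two tied compounds with
$x = 2 \cdot 4^{-\alpha} > 2^{-\alpha} = y^\alpha$.  Following the ties down to
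the leaves avoids this step and the induction after it.  A reader who prefers
one argument for all $b \geq 0$ can extend the second proof to $b=0$ by
stopping at any item that ties with a symbol.  Such an item has $y=x$ and is
exact by (\ref{digits}).

\section{Minimization of maximal redundancy}
\label{opt}

For any $b>-1$, inequality (\ref{squeeze}) shows that compounds are formed in
nondecreasing order.  The procedure can thus be run in linear time with van
Leeuwen's two queues~\cite{Leeu}.  One holds the sorted symbols, the other
holds the compounds in order of formation, and each removal takes the lesser of
the two heads.  When the heads tie, {\it bottom-merge} takes the symbol and
{\it top-merge} takes the compound~\cite{Schw}.

There are finitely many trees on subsets of the symbols, and each has
$W_v(d) \sim y_v x_v^d$ as $d \to +\infty$.  So we may fix $D>0$, depending on
$b$ and the probabilities, such that a strictly smaller pair means a strictly
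smaller weight for all $d \geq D$.

The following statements are asserted in \cite{Baer}.  The last is the analogue
of a known property of Huffman codes~\cite{Mark,Kou}, and we prove it by the
usual exchange argument.

\begin{corollary}
\label{cor}
Let $0 \leq b \leq +\infty$ and $d \geq D$.
\begin{enumerate}
\item Every run minimizes both $R_{b,d}$ and maximal $b$-redundancy.
\item Top-merge makes the same choices if it compares only scales.
\item Among the codes minimizing $R_{b,d}$, the bottom-merge code has the least
variance of codeword length.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
1) By Theorem~\ref{main} and the choice of $D$, pairs and weights order the
items of a run identically.  The run is therefore a run of exponential Huffman
coding for every $d \geq D$.  Letting $d \to +\infty$ gives the second claim.

2) A compound with the same scale as a symbol has no greater $y$, by
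(\ref{ratio}) and the Kraft equality, so top-merge takes it in any case.  (For
$b=+\infty$ the two scales always differ.)

3) Let $Q_v = \sum_{i \in v} p_i j_i$.  Tied items are exact, so they have the
same total probability, namely $y$.  Bottom-merge lists tied items by
nondecreasing $Q$.  Indeed, symbols have $Q=0$ and come first.  If two
compounds tie, so do their four children, and the claim follows by induction,
since the $Q$ of a compound is its probability plus the sum of the $Q$ values
of its children.

Now take an optimal code tree having the current items as subtrees, and regard
these as its leaves.  Initially any optimal tree will do; it is full because
$d>0$.  At most two exchanges move the two items about to be merged to a
deepest pair of sibling positions.  Each exchange moves an item $u$ down by
some $\delta \geq 0$ and moves an item $v$, later in the list, up by $\delta$.
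This cannot increase the weight of the tree.  By optimality it cannot decrease
it either, so $\delta=0$ or $u$ and $v$ tie.  Hence the mean length is
unchanged, and the second moment changes by $2\delta(Q_u-Q_v) \leq 0$.  Doing
this at each step transforms the tree into the bottom-merge tree without
increasing the variance.
\end{IEEEproof}

\section{Negative $b$}
\label{neg}

For $b<0$, the sum in (\ref{ratio}) can equal $1$ even when something has been
dropped.  Take $b=-1/2$ and probabilities proportional to $(8,8,5,4,4)$.
Omitting the normalization, which affects no comparison, the initial pairs are
$$ (64,8),\quad (64,8),\quad (25,5),\quad (16,4),\quad (16,4). $$
The first two merges are forced and give $(32,8)$ and then $(64,8)$.  The
latter compound ties with the first two symbols.  Yet its weight is
$8 \cdot 64^d + 5 \cdot 50^d$, while theirs is $8 \cdot 64^d$.  The tie theorem
therefore fails for this $b$.

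The failure affects the code.  Top-merge yields lengths $(1,2,3,4,4)$, up to
the order of the first two symbols, and bottom-merge yields $(2,2,2,3,3)$.  The
weight of the former tree exceeds that of the latter by $5(200^d-100^d)$, so
top-merge is suboptimal for every $d>0$.  Bottom-merge, however, is optimal for
a reason that does not involve the tie theorem.

\begin{proposition}
For every $b \in (-1,+\infty]$, two-queue bottom-merge coding minimizes
$R_{b,d}$ for all $d \geq D$, and hence minimizes maximal $b$-redundancy.
\end{proposition}

\begin{IEEEproof}
For $d>0$, exponential Huffman coding also removes items, and thus forms
compounds, in nondecreasing order of weight.  It can therefore use the same two
queues, comparing only a symbol $i$ with a compound $v$.  If their pairs
differ, the pairs decide the comparison correctly for $d \geq D$.  If they tie,
then $W_i(d) = y_v x_v^d \leq W_v(d)$, so taking the symbol is correct.
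\end{IEEEproof}

\section{Conclusion}
\label{conc}

For maximal pointwise redundancy, the tie theorem comes down to the fact that a
sorted list crosses each scale only once.  The terms discarded in forming an
item then appear as distinct binary digits of a Kraft sum, and two items of
equal scale have no digit in common.  For $b>0$, ties propagate to the leaves.
Together these arguments prove the theorem for all $b \geq 0$.  For $-1<b<0$ it
can fail, although bottom-merge coding remains optimal for large $d$.  We have
not determined the exact set of negative $b$ for which it fails.

\begin{thebibliography}{10}

\bibitem{Baer}
M.~B. Baer, ``A general framework for codes involving redundancy
minimization,'' {\em IEEE Trans. Inf. Theory}, vol.~52, no.~1, pp.~344--349,
Jan. 2006; arXiv:cs/0508083.

\bibitem{Huff}
D.~A. Huffman, ``A method for the construction of minimum-redundancy codes,''
{\em Proc. IRE}, vol.~40, no.~9, pp.~1098--1101, Sep. 1952.

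\bibitem{Camp}
L.~L. Campbell, ``Definition of entropy by means of a coding problem,''
{\em Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol.~6, pp.~113--118, 1966.

\bibitem{Nath}
P.~Nath, ``On a coding theorem connected with R\'{e}nyi entropy,''
{\em Inf. Control}, vol.~29, no.~3, pp.~234--242, Nov. 1975.

\bibitem{DrSz}
M.~Drmota and W.~Szpankowski, ``Precise minimax redundancy and regret,''
{\em IEEE Trans. Inf. Theory}, vol.~50, no.~11, pp.~2686--2707, Nov. 2004.

\bibitem{Golu}
M.~C. Golumbic, ``Combinatorial merging,'' {\em IEEE Trans. Comput.},
vol.~C-25, no.~11, pp.~1164--1167, Nov. 1976.

\bibitem{Park}
D.~S. Parker, Jr., ``Conditions for optimality of the Huffman algorithm,''
{\em SIAM J. Comput.}, vol.~9, no.~3, pp.~470--489, Aug. 1980.

\bibitem{GaGa}
P.~Gawrychowski and T.~Gagie, ``Minimax trees in linear time,''
arXiv:0812.2868, 2008.

\bibitem{Knu}
D.~E. Knuth, ``Huffman's algorithm via algebra,'' {\em J. Combin. Theory
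Ser.~A}, vol.~32, pp.~216--224, 1982.

\bibitem{HKT}
T.~C. Hu, D.~J. Kleitman, and J.~K. Tamaki, ``Binary trees optimum under
various criteria,'' {\em SIAM J. Appl. Math.}, vol.~37, no.~2, pp.~246--256,
1979.

\bibitem{Humb}
P.~A. Humblet, ``Generalization of Huffman coding to minimize the probability
of buffer overflow,'' {\em IEEE Trans. Inf. Theory}, vol.~27, no.~2,
pp.~230--232, Mar. 1981.

\bibitem{Gall}
R.~G. Gallager, ``Variations on a theme by Huffman,'' {\em IEEE Trans. Inf.
Theory}, vol.~24, no.~6, pp.~668--674, Nov. 1978.

\bibitem{Baer2}
M.~B. Baer, ``Tight bounds on minimum maximum pointwise redundancy,'' in
{\em Proc. IEEE Int. Symp. Inf. Theory}, 2008, pp.~1944--1948;
arXiv:0809.1264.

\bibitem{Lu}
T.~Lu, X.~He, S.-J. Lin, X.~Tang, and X.~Ma, ``Query-length optimization for
optimal prefix codes in random access storage,'' arXiv:2612.35128, 2026.

\bibitem{Leeu}
J.~van Leeuwen, ``On the construction of Huffman trees,'' in {\em Proc. 3rd
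Int. Colloq. Automata, Languages, and Programming}, 1976, pp.~382--410.

\bibitem{Schw}
E.~S. Schwartz, ``An optimum encoding with minimum longest code and total
number of digits,'' {\em Inf. Control}, vol.~7, no.~1, pp.~37--44, Mar. 1964.

\bibitem{Mark}
G.~Markowsky, ``Best Huffman trees,'' {\em Acta Informatica}, vol.~16,
pp.~363--370, 1981.

\bibitem{Kou}
L.~T. Kou, ``Minimum variance Huffman codes,'' {\em SIAM J. Comput.}, vol.~11,
no.~1, pp.~138--148, Feb. 1982.

\end{thebibliography}
\end{document}
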